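# Pathwise Optimality in Quickest Change Detection with Observation Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker must detect a change while choosing, at every instant, between a cheap observation and an expensive one with larger Kullback–Leibler divergence. The observations are independent and have known densities. Existing schemes minimize the mean delay, to first order or within a constant, for a fixed sampling budget. We prove that a two-threshold cumulative sum rule is optimal path by path, in the following sense. Run it beside any scheme that obeys the same constraints on the average run length to false alarm (ARLFA) and on the mean cost up to a false alarm. Let the change occur in the stationary regime of that scheme. Then the lead of that scheme is stochastically bounded, uniformly in both constraints. If the log-likelihood ratios have $r+1$ moments, the rule therefore minimizes the worst-case $L^r$ norm of the delay within an additive constant. The same holds for a fixed number of sensors with an unknown affected subset, separate budgets, and any transitive pattern of information sharing. Under second moments, we determine the optimal mean delay up to $o(\sqrt{\ln\zeta})$, where $\zeta$ is the required ARLFA. Examples with vanishing budgets show that feedback can lower the first-order delay, and that a term of order $\sqrt{\ln\zeta}$ can occur.**

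Keywords: quickest change detection, observation scheduling, CuSum, pathwise optimality, multi-channel, feedback.

## I. Introduction

*Motivations:* Many monitoring systems keep a cheap sensor running and turn to an expensive one only when a change is suspected. Ren, Johansson and Shi [1] studied this problem under Lorden's criterion [2]. Their main result [1, Theorem 2] is that, for a fixed budget, the OS-CuSum algorithm attains the optimal mean delay up to a factor $1+o(1)$ as the ARLFA grows. They extended this to several sensors with an unknown affected subset [1, Corollary 1].

The strongest later result that we know for this model is due to Lubenia and Banerjee [3]. For one decision maker and a fixed budget, their mean delay is within a constant of that of the CuSum rule on the best observations. The constant contains a truncation length that grows at least like $1/\varepsilon$, where $\varepsilon$ is the permitted fraction of expensive samples. A robust first-order version appears in [4]. For an unknown affected subset, Fellouris and Sokolov [5] obtained a bounded excess of the mean delay, but without sampling costs.

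These results concern only the mean delay and a fixed budget. They leave open whether another scheme can stop much earlier on a substantial fraction of sample paths. They also do not identify the optimum when budgets shrink as the ARLFA grows.

*Contributions:* We work in the model of [1], with the expensive observations strictly more informative at every sensor.

1. We compare a threshold rule with an arbitrary feasible scheme on the same post-change data, in the stationary regime of that scheme. The lead of that scheme is stochastically bounded, uniformly in the ARLFA and the budget (Theorem 2). No moment condition beyond finite divergences is needed.
2. With $r+1$ moments, the rule minimizes the $L^r$ norm of the delay within a constant that is free of both constraints. This holds under both Lorden's and Pollak's criteria (Corollary 1).
3. Both statements hold in networks, for all affected subsets at once and against schemes that know the subset (Theorem 3). Scheduling may be local, centralized, or of any transitive intermediate type. The constants depend on the number of sensors.
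4. Under second moments, we evaluate the optimal mean delay, and the law of the stationary delay of the rule, uniformly in the budgets (Theorem 4).

The statements that are uniform in the budget measure cost up to a false alarm. The rule also satisfies the limiting cost constraint of [1], and for fixed positive budgets the comparison holds against schemes with no cost constraint at all. Under second moments, it thus solves Problems 1 and 2 of [1] within an additive constant.

*Other Related Works:* On–off sampling was treated in [6], [7], dynamic sampling rates in [8], and sampling one stream out of many in [9]. Cao [10] studies vanishing label budgets in a risk monitoring model and shows that a free trigger can save a waiting time of order $1/\varepsilon$. For higher moments of the delay, the results known to us are first order, for example [11]. In decentralized detection with quantized messages, sensors that remember their own past attain the centralized first-order delay without feedback [12]. Example 2 shows a different outcome under vanishing budgets.

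Several ingredients are borrowed. Raising the sampling effort when a CuSum statistic is large is an old idea [13], and our single-sensor rule is OS-CuSum with its crossing step removed. The multi-channel alarm is the GLR-CuSum of [5]. Averaging over change times through the Shiryaev–Roberts statistic follows [14], [15]. The form of Theorem 2 is modeled on the competitive optimality of the Shannon code [16, Ch. 5]. The contribution lies in the comparison theorem and its consequences.

*Paper Organization:* Section II states the problem. Section III treats one sensor and Section IV treats networks. Section V evaluates three examples and Section VI concludes. The longer proofs are in the appendices.

*Notations:* We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The maximum norm of a vector is $\|\cdot\|$, and the $L^r$ norm of a random variable is $\|\cdot\|_r$. The Wasserstein distance $\mathcal W(U,V)$ is the infimum of $\mathbb E\|U-V\|$ over couplings. Unless stated otherwise, $C$ is a finite constant that depends only on the densities, the number of sensors, and the parameters $\beta$ and $r$ below. Its value may change from line to line.

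## II. Problem Setup

Under $\mathbb P_\nu$, the variables $X_k,Y_k$, $k\ge1$, are independent. Their densities are $f_X,f_Y$ for $k<\nu$ and $g_X,g_Y$ for $k\ge\nu$. Under $\mathbb P_\infty$ there is no change. Put $\ell_X=\ln(g_X/f_X)$ and $I_X=\mathbf I(g_X\|f_X)=\int g_X\ell_X$, and define $\ell_Y,I_Y$ likewise.

**Assumption 1.** *The divergences $\mathbf I(g_X\|f_X)$, $\mathbf I(f_X\|g_X)$, $\mathbf I(g_Y\|f_Y)$ and $\mathbf I(f_Y\|g_Y)$ are positive and finite, and $I_Y>I_X$.*

This is the hypothesis of [1, Theorem 2], and it is in force throughout. Some statements also use one of the following conditions, imposed on both $(g,\ell)=(g_X,\ell_X)$ and $(g_Y,\ell_Y)$:

$$(\mathrm M_r):\ \int g|\ell|^r<\infty,\qquad\qquad(\mathrm M_{\exp}):\ \int g\,e^{\lambda\ell}<\infty\ \text{ for some }\lambda>0 .$$

At time $k$ the decision maker sees $Z_k=X_k$ if $\gamma_k=0$ and $Z_k=Y_k$ if $\gamma_k=1$. The log-likelihood ratio of this sample is $\ell_k$. Let $\omega$ be an independent random seed, and let $\mathcal F_k$ be generated by $\omega$ and $(\gamma_i,Z_i)_{i\le k}$. A *scheme* consists of a schedule, with $\gamma_k$ being $\mathcal F_{k-1}$-measurable for every $k\geq1$, and a stopping time $T\ge1$. We refer to a scheme by its stopping time.

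If the two samples cost $c_X<c_Y$, an average cost $\bar c$ permits a fraction $\varepsilon=(\bar c-c_X)/(c_Y-c_X)$ of expensive samples. For $\zeta\ge1$ and $\varepsilon\in[0,1]$, let $\mathcal C(\zeta,\varepsilon)$ be the class of schemes with

$$\zeta\le\mathbb E_\infty[T]<\infty,\tag{1}$$

$$\mathbb E_\infty\Big[\sum_{k=1}^{T}\gamma_k\Big]\le\varepsilon\,\mathbb E_\infty[T].\tag{2}$$

Constraint (2) bounds the long-run cost of a scheme that is restarted after each false alarm. The constraint used in [1] is

$$\limsup_{n\to\infty}\frac1n\,\mathbb E_\infty\Big[\sum_{k=1}^n\gamma_k\,\Big|\,T>n\Big]\le\varepsilon.\tag{3}$$

Constraint (3) does not restrict sampling during any fixed initial period, even one much longer than $\zeta$. We therefore define the competing class by (2). Our algorithm satisfies both.

For $r\ge1$, the $L^r$ versions of the delays of Lorden [2] and Pollak [17] are

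$$d_{L,r}(T)=\sup_\nu\operatorname{ess\,sup}\,\mathbb E_\nu\big[((T-\nu+1)^+)^r\,\big|\,\mathcal F_{\nu-1}\big]^{1/r},$$

$$d_{P,r}(T)=\sup_\nu\,\mathbb E_\nu\big[(T-\nu+1)^r\,\big|\,T\ge\nu\big]^{1/r}.$$

The second supremum is over $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$. Since $\{T\ge\nu\}\in\mathcal F_{\nu-1}$, we have $d_{P,r}\le d_{L,r}$.

**Problem 1.** *Minimize $d_{L,r}(T)$, or $d_{P,r}(T)$, over $\mathcal C(\zeta,\varepsilon)$.*

## III. Main Results

### A. The Threshold Scheduling CuSum Algorithm

Let $\rho=\max\{\int\sqrt{f_Xg_X},\int\sqrt{f_Yg_Y}\}$, which lies in $(0,1)$. Fix $\beta\ge\ln(144/(1-\rho))$ and set

$$x_0=\ln\zeta,\qquad x_1=\ln(1/\varepsilon)\wedge\ln\zeta,\qquad a=x_0+\beta,\qquad b=x_1+\beta .$$

The threshold scheduling CuSum (TS-CuSum) algorithm starts from $s_0=0$ and is given by

$$s_k=(s_{k-1}+\ell_k)^+,\qquad\gamma_{k+1}=\mathbf 1_{\{s_k\ge b\}},\qquad T_\beta=\inf\{k\ge1:s_k\ge a\}.$$

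**Theorem 1.** *For all $\zeta\ge1$ and $\varepsilon\in[0,1]$, the scheme $T_\beta$ satisfies (1), (2) and (3).*

*Proof:* See Appendix A. ∎

### B. Pathwise Optimality

Given a competing scheme $T'\in\mathcal C(\zeta,\varepsilon)$, define a joint law of the change time and the data by

$$\mathbb P_*(\nu=k,\,E)=\frac{\mathbb P_k(E\cap\{T'\ge k\})}{\mathbb E_\infty[T']},\qquad k\ge1.\tag{4}$$

This is the *stationary regime* of $T'$. It describes the current cycle when $T'$ is restarted after every false alarm and the change time is spread over a long horizon. Its *stationary delay* is $D'=T'-\nu+1$.

Run the TS-CuSum algorithm on the same variables $(X_k,Y_k)_{k\ge\nu}$, with its own schedule. Its state $s_{\nu-1}\ge0$ may be any function of $\nu$, $\omega$ and the data before $\nu$. Its delay is $D=\inf\{n\ge1:s_{\nu-1+n}\ge a\}$.

**Theorem 2.** *There is a nonincreasing function $\psi$ with $\psi(u)\to0$ as $u\to\infty$, depending only on the densities and $\beta$, with the following property. For all $\zeta\ge1$, $\varepsilon\in[0,1]$, $T'\in\mathcal C(\zeta,\varepsilon)$ and all choices of the state,*

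$$\mathbb P_*(D>D'+u)\le\psi(u),\qquad u\ge0.\tag{5}$$

*Under $(\mathrm M_{r+1})$ with $r\geq 1$, one can take $\int_0^\infty u^{r-1}\psi(u)\,du<\infty$. Under $(\mathrm M_{\exp})$, one can take $\psi(u)=Ce^{-u/C}$.*

*Proof:* See Appendix B. ∎

The proof has two parts. First, a feasible scheme can rarely take its first expensive sample after the change, or stop, before its log-likelihood ratio is close to $x_1$, or $x_0$, respectively. Second, a scheme that acts as soon as these levels are exceeded by $\beta$ cannot fall far behind.

**Corollary 1.** *Let $r\ge1$.*

*(i) Under $(\mathrm M_{r+1})$, for all $\zeta\ge1$ and $\varepsilon\in[0,1]$,*

$$d_{L,r}(T_\beta)\le\inf_{T'\in\mathcal C(\zeta,\varepsilon)}d_{P,r}(T')+C.\tag{6}$$

*(ii) Under Assumption 1 alone, (6) holds with $o(\ln\zeta)$ in place of $C$ as $\zeta\to\infty$, uniformly in $\varepsilon$.*

*(iii) For budgets bounded below by $\varepsilon_0>0$, parts (i) and (ii) hold with the infimum over all schemes with $\mathbb E_\infty[T']\ge\zeta$, whatever their cost. The error terms then depend also on $\varepsilon_0$.*

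*Proof:* See Appendix B. ∎

**Remark 1.** Take $r=1$ and compare with the CuSum rule on $\{Y_k\}$. Parts (ii) and (iii) then give the delay bound of [1, Theorem 2]. Under $(\mathrm M_2)$, parts (i) and (iii) give the type of bound proved in [3]. Theorem 2 also controls every quantile, since $\mathbb P_*(D>n+u)\le\mathbb P_*(D'>n)+\psi(u)$.

**Remark 2.** Inequality (5) cannot hold at each fixed change time. A feasible scheme may stop at time 1 with probability $1/2$ and otherwise run a rule with ARLFA $2\zeta$. Averaging as in (4) removes such bets on one value of $\nu$.

## IV. Multi-channel Observation Scheduling

Now let $\mathcal M=\{1,\dots,M\}$ be a set of independent sensors. Each has its own pair of sequences satisfying Assumption 1. Quantities of sensor $m$ carry the subscript $m$, moment conditions apply to every sensor, and $\Delta_m=I_{Y,m}-I_{X,m}>0$. Under $\mathbb P_\nu^\Xi$, only the sensors in the non-empty set $\Xi$ change. The delays and the law (4) are now defined with $\mathbb P^\Xi_\nu$.

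The filtration $\mathcal F_k$ of the fusion center contains the samples of all sensors. Sensor $m$ chooses $\gamma_{m,k}$, for every $k$, as a function of $\omega$ and $(\gamma_{j,i},Z_{j,i})_{j\in A_m,\,i<k}$. The sets $A_m\subseteq\mathcal M$ are given and transitive:

$$m\in A_m,\qquad j\in A_m\ \Rightarrow\ A_j\subseteq A_m.\tag{7}$$

*Local scheduling*, used in [1], is the case $A_m=\{m\}$. *Full feedback* is the case $A_m=\mathcal M$. For $\varepsilon\in[0,1]^M$, the class $\mathcal C(\zeta,\varepsilon)$ consists of such schemes that satisfy (1), and (2) with budget $\varepsilon_m$ at each sensor $m$. A competing scheme may be designed for the true $\Xi$.

Let $\rho=\max_m\rho_m$, $K=2^M$ and $\beta\ge\ln(18K^3/(1-\rho))$. Put $x_m=\ln(1/\varepsilon_m)\wedge\ln\zeta$ and $b_m=x_m+\beta$, and keep $x_0$ and $a$ as before. For non-empty $B\subseteq\mathcal M$, let $\ell^B_k=\sum_{j\in B}\ell_{j,k}$ and $s^B_0=0$. The multi-channel TS-CuSum algorithm is

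$$s_k^B=(s^B_{k-1}+\ell_k^B)^+,\qquad\gamma_{m,k+1}=\mathbf 1_{\{\max_{B\subseteq A_m}s^B_k\ge b_m\}},\qquad T_\beta=\inf\{k\ge1:\max_Bs^B_k\ge a\}.$$

It does not use $\Xi$, and for $M=1$ it is the algorithm of Section III. Its state is the vector $(s^B_k)_B$.

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for this algorithm, for all sets $A_m$ satisfying (7), all $\varepsilon\in[0,1]^M$ and all non-empty $\Xi$. The function $\psi$ depends only on the densities, $M$ and $\beta$.*

*Proof:* Appendices A and B are written for general $M$. ∎

To evaluate the optimal delay, fix $\Xi$. Let $J=\Xi\cup\{0\}$, $B_0=\Xi$, and $B_m=A_m\cap\Xi$ for $m\in\Xi$. Define $F:\mathbb R^J\to\mathbb R^J$ by

$$F_i(t)=\sum_{j\in B_i}\big[I_{X,j}\,t_i+\Delta_j(t_i-t_j)^+\big].$$

Thus $F_i(t)$ is the mean evidence that the sensors in $B_i$ collect by time $t_i$, if each sensor $j$ switches to expensive samples at time $t_j$. Let $I_{\min}=\min_jI_{X,j}$.

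**Lemma 1.** *The map $F$ is a bijection, and*

$$I_{\min}\max_i(t_i-t_i')^+\le\max_i\big(F_i(t)-F_i(t')\big)^+.\tag{8}$$

*In particular, $\Phi=F^{-1}$ is monotone and Lipschitz.*

*Proof:* Let $i$ maximize $t_i-t'_i$, and suppose that the maximum is positive. Then $t_i-t_j\ge t'_i-t'_j$ for all $j$. Hence $F_i(t)-F_i(t')\ge I_{\min}(t_i-t'_i)$, which proves (8). By (8), the continuous map $F$ is injective and has closed range. The range is open by invariance of domain, so it equals $\mathbb R^J$. ∎

From now on $x=(x_i)_{i\in J}$ and $t=\Phi(x)$. By (8), $0\le t_i\le x_0/I_{\min}$. Define the separation

$$\delta=\min\{|t_i-t_j|:\ i\in J,\ j\in B_i,\ B_j\ne B_i\},\qquad\min\emptyset=\infty.$$

Let $v_{X,j}$ and $v_{Y,j}$ be the post-change variances of the two log-likelihood ratios at sensor $j$. With independent standard Brownian motions $W_j$, define the Gaussian vector

$$G_i=\sum_{j\in B_i}W_j\big(v_{X,j}(t_i\wedge t_j)+v_{Y,j}(t_i-t_j)^+\big),\qquad i\in J.$$

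**Theorem 4.** *Assume $(\mathrm M_2)$. Let $d^*$ be the infimum of either $d_{L,1}$ or $d_{P,1}$ over $\mathcal C(\zeta,\varepsilon)$, and let $D_\beta$ be the stationary delay of $T_\beta$. For all $\zeta\geq1$ and $\varepsilon\in[0,1]^M$,*

$$t_0-C-C\min\Big\{\sqrt{\ln\zeta},\ \frac{\ln\zeta}{\delta}\Big\}\le d^*\le t_0+C,\tag{9}$$

*where the minimum is $\sqrt{\ln\zeta}$ if $\delta=0$. As $\zeta\to\infty$, uniformly in $\varepsilon$,*

$$d^*=\mathbb E[\Phi_0(x-G)]+o(\sqrt{\ln\zeta}),\qquad\mathcal W\big(D_\beta,\Phi_0(x-G)\big)=o(\sqrt{\ln\zeta}).\tag{10}$$

*Proof:* See Appendix C. ∎

**Remark 3.** Let $I_\Xi=\sum_{m\in\Xi}I_{Y,m}$. For fixed positive budgets and under $(\mathrm M_2)$, (6), (8) and (9) give $d_{L,1}(T_\beta)\le\ln\zeta/I_\Xi+O(1)$. For $M\ge2$, the MOS-CuSum algorithm of [1], with its threshold $a_\zeta=\ln\zeta+(M-1)\ln\ln\zeta$, does not meet this bound. To see this, take $\Xi=\mathcal M$ and $\nu=1$. Each local statistic is at most $S_m(n)-\inf_{k\geq0}S_m(k)$, where $S_m$ is the sampled log-likelihood ratio. Since $e^{-S_m}$ is a martingale, $\mathbb E[-\inf_kS_m(k)]\le1$. Optional stopping then gives a mean delay of at least $(a_\zeta-M)/I_{\mathcal M}$.

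## V. Examples

The examples are exact evaluations of Theorem 4, and all assume $(\mathrm M_2)$.

**Example 1 (one sensor).** Here $\delta=\infty$ and

$$\Phi_0(y)=\frac{y_1}{I_X}+\frac{y_0-y_1}{I_Y}-\Big(\frac1{I_X}-\frac1{I_Y}\Big)(y_1-y_0)^+.$$

Hence $d^*=x_1/I_X+(x_0-x_1)/I_Y+O(1)$. At $y=x-G$, the difference $y_0-y_1$ is independent of $y_1$. It is normal with mean $z=x_0-x_1$ and variance $v_Yz/I_Y$. The inequality $(w-z)^+\le w^2/(4z)$ gives $\mathbb E(y_1-y_0)^+\le v_Y/(4I_Y)$. So $D_\beta$ is within Wasserstein distance $o(\sqrt{\ln\zeta})$ of

$$\mathcal N\Big(\frac{x_1}{I_X}+\frac{x_0-x_1}{I_Y},\ \ \frac{v_Xx_1}{I_X^3}+\frac{v_Y(x_0-x_1)}{I_Y^3}\Big).$$

**Example 2 (the value of feedback).** Take identical sensors, $|\Xi|=q\ge2$, and $\varepsilon_m=\zeta^{-\alpha}$ with $\alpha\in(0,1)$ fixed. By symmetry the $t_m$, $m\in\Xi$, are equal, and $q[I_Xt_0+(I_Y-I_X)(t_0-t_m)^+]=x_0$.

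With full feedback, $t_m=\alpha x_0/(qI_X)$ and $\delta=\infty$. Thus

$$d^*=\Big[\frac1{qI_Y}+\frac\alpha q\Big(\frac1{I_X}-\frac1{I_Y}\Big)\Big]\ln\zeta+O(1).$$

With local scheduling, $t_m=\alpha x_0/I_X$ and $\delta\ge|\alpha-1/q|\,x_0/I_Y$. Thus, for $\alpha\ne1/q$,

$$d^*=\Big[\frac1{qI_Y}+\Big(\alpha\wedge\frac1q\Big)\Big(\frac1{I_X}-\frac1{I_Y}\Big)\Big]\ln\zeta+O(1).$$

For $\alpha=1/q$ the remainder is $O(\sqrt{\ln\zeta})$. Feedback therefore lowers the first-order delay for every $\alpha\in(0,1)$. At $\alpha=1/q$, the ratio of the two coefficients tends to $q$ as $I_Y/I_X\to\infty$.

**Example 3 (a critical budget).** In Example 2, take local scheduling, $\Xi=\{1,2\}$ and $\alpha=1/2$. Then $t_0=t_1=t_2=x_0/(2I_X)$, and $y=x-G$ satisfies $y_0=y_1+y_2$. The variables $\Phi_m=y_m/I_X$, $m=1,2$, are independent and normal, with mean $t_0$ and variance $v_Xx_0/(2I_X^3)$. Solving $F_0=y_0$ gives

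$$\Phi_0=\frac{I_Y\min(\Phi_1,\Phi_2)+I_X\max(\Phi_1,\Phi_2)}{I_X+I_Y}.$$

Taking expectations,

$$d^*=\frac{\ln\zeta}{2I_X}-\frac{I_Y-I_X}{I_Y+I_X}\sqrt{\frac{v_X\ln\zeta}{2\pi I_X^3}}+o(\sqrt{\ln\zeta}).$$

The square root in (9) thus cannot be removed. By Theorem 3, the TS-CuSum algorithm is still within a constant of $d^*$.

## VI. Conclusion and Future Works

Under Assumption 1, no feasible scheme in its stationary regime leads the TS-CuSum algorithm by more than a stochastically bounded time. With moment conditions, this gives minimax optimality within an additive constant, uniformly in the ARLFA and the budgets. Our offset $\beta$ is conservative, our constants grow exponentially with $M$, and the fusion center runs $2^M-1$ recursions. Sharp dependence on $M$ and dependent observations remain to be studied.

## Appendix A: Proof of Theorem 1

For every schedule and every non-empty $B$,

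$$\mathbb E_\infty[e^{\ell^B_{k+1}}|\mathcal F_k]=1,\qquad\mathbb E_\infty[e^{\ell^B_{k+1}/2}|\mathcal F_k]\le\rho.\tag{11}$$

For $h\ge1$, put $\varphi_h(s)=\min\{e^s,\sqrt{he^s}\}$. Then $\varphi_h(0)=1$ and $\varphi_h(s^+)\le1+\varphi_h(s)$. Use the first part of (11) when $s^B_k<\ln h$, and the second part otherwise. This gives

$$\mathbb E_\infty[\varphi_h(s^B_{k+1})|\mathcal F_k]\le\varphi_h(s_k^B)+1-(1-\rho)\varphi_h(s^B_k)\mathbf 1_{\{s^B_k\ge\ln h\}}.\tag{12}$$

Write $T=T_\beta$.

*Constraint (1).* For some $p>0$, the event $\{\ell_{1,k}\ge p\}$ has conditional probability at least $p$ whichever sample is chosen. A run of $\lceil a/p\rceil$ such events forces an alarm, so $\mathbb E_\infty[T]<\infty$.

Let $h_0=e^a/(4K^2)$, so that $h_0\ge4K\zeta/(1-\rho)$. Define

$$\Psi_k=2Kh_0-\sum_B\varphi_{h_0}(s^B_k).$$

If some $s^B_k\ge\ln h_0$, then by (12) the conditional drift of $\Psi_k$ is at least $(1-\rho)h_0-K\ge0$. Otherwise $\Psi_k\ge Kh_0$, and the drift is at least $-K\ge-\Psi_k/h_0$. In both cases Jensen's inequality gives

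$$\mathbb E_\infty[\Psi^+_{k+1}|\mathcal F_k]\ge(1-1/h_0)\Psi_k^+.$$

Since $\varphi_{h_0}(a)=2Kh_0$, we have $\Psi_T^+=0$. By induction, $\mathbb E_\infty[\Psi_n^+\mathbf 1_{\{T>n\}}]\ge(1-1/h_0)^n\Psi_0$. As $\Psi_0\ge Kh_0$ and $\Psi_n\le2Kh_0$,

$$\mathbb P_\infty(T>n)\ge\tfrac12(1-1/h_0)^n.\tag{13}$$

Summing over $n\geq0$ gives $\mathbb E_\infty[T]\ge h_0/2\ge\zeta$.

*Constraint (2).* If $\varepsilon_m\le1/\zeta$, then $b_m=a$ and $\gamma_{m,k}=0$ for all $k\le T$. Both (2) and (3) then hold. Otherwise let $h=e^{b_m}=e^\beta/\varepsilon_m$ and $N_n^B=\sum_{k=0}^{n-1}\mathbf 1_{\{s^B_k\ge b_m\}}$. Then

$$\sum_{k=1}^n\gamma_{m,k}\le\sum_{B\subseteq A_m}N_n^B .$$

Sum (12) over $k<T\wedge n$ and use $\varphi_h(s^B_{T\wedge n})\ge\varphi_h(0)$. This gives $(1-\rho)h\,\mathbb E_\infty[N^B_{T\wedge n}]\le\mathbb E_\infty[T\wedge n]$. Let $n\to\infty$ and sum over $B$. Since $K/((1-\rho)h)\le\varepsilon_m$, (2) follows.

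*Constraint (3).* Let $\lambda=(1-\rho)/2$ and $\Upsilon_k=h+\varphi_h(s^B_k)$. When $s^B_k\ge b_m$, we have $\varphi_h(s^B_k)\ge\Upsilon_k/2$. So (12) yields

$$\mathbb E_\infty[\Upsilon_{k+1}|\mathcal F_k]\le\Upsilon_k\exp\big(1/h-\lambda\mathbf 1_{\{s^B_k\ge b_m\}}\big).$$

Since $\Upsilon_n\ge\Upsilon_0$, it follows that $\mathbb E_\infty[e^{\lambda N^B_n}]\le e^{n/h}$. By Jensen's inequality, (13) and $h\le e^a$,

$$\lambda\,\mathbb E_\infty[N_n^B\mid T>n]\le\frac nh-\ln\mathbb P_\infty(T>n)\le\frac nh+\frac{2n}{h_0}+\ln2\le\frac{9K^2n}h+\ln2.$$

After summing over $B$, the left side of (3) is at most $18K^3/((1-\rho)h)\le\varepsilon_m$. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

We use three standard facts.

* *Ville's inequality.* A nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$.
* *Optional skipping.* Terms selected predictably from an i.i.d. sequence are i.i.d. with the same law. If only finitely many are selected, they are padded with independent copies.
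* *Maximum of a random walk.* If the step $e$ has finite negative mean, the all-time maximum is finite. It has a finite $r$th moment if $\mathbb E(e^+)^{r+1}<\infty$ [18]. It has an exponential tail if $\mathbb E\exp(\lambda e)<\infty$ for some $\lambda>0$, by Ville's inequality.

### A. Comparison of two runs

Fix $\Xi$ and count time $n=1,2,\dots$ from the change. Let $(\mathcal G_n)_{n\ge0}$ be a filtration such that all the $X$ and $Y$ variables of time $n$ are $\mathcal G_n$-measurable, are independent of $\mathcal G_{n-1}$, and have their post-change joint law. For $j\in\Xi$, let $\xi_{j,n}$ and $\eta_{j,n}$ be the log-likelihood ratios of the cheap and the expensive variable.

A *run* $(\gamma,D)$ is a $\mathcal G$-predictable schedule, defined for all $n$, together with a $\mathcal G$-stopping time. For non-empty $B\subseteq\Xi$, let $S_B(n)$ be the sum of the log-likelihood ratios sampled by the sensors in $B$ up to time $n$, with $S_B(0)=0$. Every run satisfies

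$$\mathbb E\big[e^{-(S_B(n+1)-S_B(n))/2}\,\big|\,\mathcal G_n\big]\le\rho.\tag{14}$$

For $\beta\ge0$, call a run *$\beta$-eager* if, for all $n\ge0$ and $m\in\Xi$,

$$S_{B_m}(n)\ge x_m+\beta\ \Rightarrow\ \gamma_{m,n+1}=1,\qquad\qquad S_{B_0}(n)\ge x_0+\beta\ \Rightarrow\ D\le n.$$

For a run $(\gamma',D')$, put $\sigma_0=D'$ and $\sigma_m=\inf\{n\ge0:\gamma'_{m,n+1}=1\}$. These are stopping times. The *deficits* of the run are

$$U_i=\big(x_i-S'_{B_i}(\sigma_i)\big)^+,\qquad i\in J,$$

with $U_i=0$ if $\sigma_i=\infty$. Let $\kappa=-2\ln\rho$ and $\Delta=\max_j\Delta_j$.

**Lemma 2.** *Let $(\gamma,D)$ be $\beta$-eager, and let $(\gamma',D')$ be any run, with deficits $U_i$. Then*

$$D\le D'+\Big(1+\frac{2\Delta}\kappa\Big)^{M}\Big(1+\frac{\beta+\max_iU_i+V}\kappa\Big).$$

*Here $V$ is a sum of at most $3M+1$ nonnegative variables. Each is stochastically bounded by a finite variable whose law depends only on the densities. These laws have $r$ moments under $(\mathrm M_{r+1})$, and exponential tails under $(\mathrm M_{\exp})$.*

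*Proof:* For $j\in\Xi$, call $n$ a *cheap step* if $(\gamma'_{j,n},\gamma_{j,n})=(0,1)$, and an *early step* if $(\gamma'_{j,n},\gamma_{j,n})=(1,0)$. The difference $S'_{\{j\}}-S_{\{j\}}$ changes by $\xi_{j,n}-\eta_{j,n}$ at cheap steps and by $\eta_{j,n}-\xi_{j,n}$ at early steps. At all other steps it is unchanged.

Let $V_j^{\rm c}$ be the supremum of the partial sums of $\xi_{j,n}-\eta_{j,n}$ over cheap steps. Let $V^{\rm e}_j$ be the supremum of the partial sums of $\eta_{j,n}-\xi_{j,n}-2\Delta_j$ over early steps. Both include the empty sum. Both kinds of step are predictable, and both summands have mean $-\Delta_j$. By optional skipping, each supremum is stochastically bounded by the maximum of a random walk with negative drift. If $N_j(n)$ counts the early steps up to time $n$, then

$$S'_{\{j\}}(n)-S_{\{j\}}(n)\le V^{\rm c}_j+V_j^{\rm e}+2\Delta N_j(n)\qquad\text{for all }n.\tag{15}$$

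For $i\in J$, let $Q_i=0$ if $\sigma_i=\infty$, and otherwise

$$Q_i=\sup_{n\ge0}\big[\kappa n-S_{B_i}(\sigma_i+n)+S_{B_i}(\sigma_i)\big].$$

By (14) and Ville's inequality, $\mathbb P(Q_i>u)\le e^{-u/2}$. Hence $V=\sum_j(V^{\rm c}_j+V^{\rm e}_j)+\sum_iQ_i$ has the stated properties.

The rest of the argument is deterministic. Put $\Gamma=\beta+\max_iU_i+V$. For $\sigma_i<\infty$, define

$$n_i=\Big\lceil\Big(\Gamma+2\Delta\sum_{j\in\Xi}N_j(\sigma_i)\Big)\Big/\kappa\Big\rceil .$$

By (15) and the definitions of $U_i$ and $Q_i$, for all $n\ge n_i$,

$$S_{B_i}(\sigma_i+n)\ge x_i-U_i-V-2\Delta\sum_jN_j(\sigma_i)+\kappa n\ge x_i+\beta.$$

Eagerness now has two consequences. First, $D\le D'+n_0$ whenever $D'<\infty$. Second, every early step of sensor $m$ lies in $\{\sigma_m+1,\dots,\sigma_m+n_m\}$. Thus $N_m(\sigma_i)=0$ unless $\sigma_m<\sigma_i$, in which case $N_m(\sigma_i)\le n_m$. Therefore

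$$n_i\le1+\frac\Gamma\kappa+\frac{2\Delta}\kappa\sum_{m\in\Xi:\,\sigma_m<\sigma_i}n_m.$$

List the finite $\sigma_i$ in increasing order. By induction, the $p$th one has $n_i\le(1+\Gamma/\kappa)(1+2\Delta/\kappa)^{p-1}$. Since $p\le M+1$, this bounds $n_0$ as required. ∎

### B. Deficits of a feasible scheme

Under $\mathbb P_*$, let $\mathcal G_n$ be generated by $\nu$, $\omega$ and all $X$ and $Y$ variables up to time $\nu-1+n$. The event $\{T'\ge k\}$ in (4) depends only on $\omega$ and the variables before time $k$. So this filtration has the properties required above, and the competing scheme defines a run $(\gamma',D')$.

**Lemma 3.** *If $T'\in\mathcal C(\zeta,\varepsilon)$, then $\mathbb P_*(U_i>u)\le4e^{-u/3}/(1-\rho)$ for all $i\in J$ and $u\ge0$.*

*Proof:* We drop the primes and write $B=B_i$. Let $\Lambda_{l,k}=\exp(\ell^B_l+\dots+\ell_k^B)$, with $\Lambda_{k+1,k}=1$. For $k\ge l-1$, this is the density of $\mathbb P^B_l$ with respect to $\mathbb P_\infty$ on $\mathcal F_k$. Let $R_k=\sum_{l=1}^k\Lambda_{l,k}$, so that $R_0=0$ and $R_{k+1}=(1+R_k)e^{\ell^B_{k+1}}$.

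*Step 1.* We show that, for $y>0$,

$$\mathbb P_*\big(\sigma_i<\infty,\ 1+R_{\nu-1+\sigma_i}\le y\big)\le\frac{2ye^{-x_i}}{1-\rho}.\tag{16}$$

For $i=0$, a change of measure shows that the left side equals

$$\frac{\sum_l\mathbb E_\infty[\Lambda_{l,T}\mathbf 1_{\{T\ge l,\,1+R_T\le y\}}]}{\mathbb E_\infty[T]}=\frac{\mathbb E_\infty[R_T\mathbf 1_{\{1+R_T\le y\}}]}{\mathbb E_\infty[T]}\le\frac y\zeta .$$

For $i=m\in\Xi$, let $E_k=\{\gamma_{m,k+1}=1,\ 1+R_k\le y\}\in\mathcal F_k$. By (7) and induction on time, $E_k$ is determined by $\omega$ and the variables of the sensors in $A_m$. The event $\{T\ge l\}$ is determined by $\omega$ and the variables before time $l$. All these variables have the same joint law under $\mathbb P_l^\Xi$ and $\mathbb P_l^{B}$, because $B=A_m\cap\Xi$. Hence $\mathbb E_\infty[T]$ times the left side of (16) is at most

$$\sum_{l\ge1}\sum_{k\ge l-1}\mathbb P_l^B(\{T\ge l\}\cap E_k)=\mathbb E_\infty\Big[\sum_{k\ge0}\mathbf 1_{E_k}\sum_{l=1}^{T\wedge(k+1)}\Lambda_{l,k}\Big].$$

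For $k<T$, the inner sum is $1+R_k$, which is at most $y$ on $E_k$. By (2), these terms contribute at most $y\varepsilon_m\mathbb E_\infty[T]$.

For $k\ge T$, the inner sum is $\tilde R_k=R_T\Lambda_{T+1,k}\le R_k$. Let $k_0$ be the first $k\ge T$ with $\tilde R_k\le y$. The terms with $T\le k<k_0$ vanish, and each later term is at most $(y\tilde R_k)^{1/2}$. By (11), these terms contribute at most $y\sum_{n\ge0}\rho^n=y/(1-\rho)$.

The left side of (16) is thus at most $y\varepsilon_m+y/((1-\rho)\zeta)$. Since $e^{-x_m}=\max\{\varepsilon_m,1/\zeta\}$, (16) follows.

*Step 2.* The recursion for $R_k$ gives, for $n\ge0$,

$$1+R_{\nu-1+n}=e^{S_B(n)}\Big(1+R_{\nu-1}+\sum_{p=1}^ne^{-S_B(p)}\Big)\le He^{S_B(n)},$$

where $H=1+R_{\nu-1}+\sum_{p\ge1}e^{-S_B(p)}$.

Let $w_k=\mathbb E_\infty[\sqrt{R_k}\,\mathbf 1_{\{T>k\}}]$. Then $w_0=0$, and (11) gives $w_{k+1}\le\rho(\mathbb P_\infty(T>k)+w_k)$. Hence

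$$\mathbb E_*\sqrt{R_{\nu-1}}=\frac{\sum_kw_k}{\mathbb E_\infty[T]}\le\frac\rho{1-\rho}.$$

By (14), $\mathbb E_*e^{-S_B(p)/2}\le\rho^p$. Subadditivity of the square root now gives $\mathbb E_*\sqrt H\le2/(1-\rho)$.

*Step 3.* If $U_i>u$, then either $H>e^{2u/3}$, or $\sigma_i<\infty$ and $1+R_{\nu-1+\sigma_i}\le e^{x_i-u/3}$. By Markov's inequality and (16), each event has probability at most $2e^{-u/3}/(1-\rho)$. ∎

### C. Completion of the proofs

*Proof of Theorem 2.* From any nonnegative state, $s^B_{\nu-1+n}\ge S_B(n)$. Since $\emptyset\neq B_m\subseteq A_m$, the TS-CuSum algorithm, with its recursion continued past the alarm, is a $\beta$-eager run. By Lemmas 2 and 3, $(D-D')^+$ is at most $C$ plus $C$ times a sum of at most $4M+2$ variables. Their tails are bounded by fixed functions with the required decay. A union bound gives $\psi$. ∎

*Proof of Corollary 1.* By (4), $\mathbb E_*[(D')^r]$ is an average of the conditional moments in Pollak's criterion. So $\|D'\|_r\le d_{P,r}(T')$. The state of the algorithm is a Markov chain, so $d_{L,r}(T_\beta)$ is at most the supremum of $\|D\|_r$ over deterministic states. Moreover,

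$$\|D\|_r\le\|D'\|_r+\|(D-D')^+\|_r .$$

Part (i) now follows from Theorem 2.

For (ii), eagerness and (14) give $\mathbb P_*(D>n)\le e^{a/2}\rho^n$. Hence $\|D\|_{2r}\le C(1+\ln\zeta)$. By the Cauchy–Schwarz inequality,

$$\|(D-D')^+\|_r\le u+\|D\|_{2r}\,\psi(u)^{1/(2r)}.$$

Take $u=\sqrt{\ln\zeta}$.

For (iii), we may assume that $\mathbb E_\infty[T']<\infty$. Otherwise replace $T'$ by $T'\wedge n$ with $n$ large, which keeps the ARLFA above $\zeta$ and does not increase $d_{P,r}$. Then $T'$ is feasible when all budgets equal 1, and the corresponding levels are $x_m=0$ for $m\in\Xi$. The algorithm tuned to the actual budgets is $(\beta+\ln(1/\varepsilon_0))$-eager for those levels. Lemmas 2 and 3 apply as before. ∎

## Appendix C: Proof of Theorem 4

### A. A reference run

Define a run recursively by

$$\tau_i=\inf\{n\ge0:S_{B_i}(n)\ge x_i\},\qquad\gamma_{m,n}=\mathbf 1_{\{n>\tau_m\}},$$

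with stopping time $\tau_0$. It is $0$-eager and its deficits vanish. By (14), $\mathbb P(\tau_i>n)\le e^{x_i/2}\rho^n$, so $\mathbb E\tau_i\le C(1+x_0)$.

Use this run first as the competitor in Lemma 2. This gives $\mathbb E(D-\tau_0)^+\le C$ for the algorithm, from any state. Then use it as the eager run. With Lemma 3, this gives $\mathbb E_*(\tau_0-D')^+\le C$ for every feasible scheme, including $T_\beta$. Hence

$$|d^*-\mathbb E\tau_0|\le C,\qquad\mathcal W(D_\beta,\tau_0)\le C.\tag{17}$$

Let $O_i=S_{B_i}(\tau_i)-x_i\ge0$ be the overshoot. Let $\bar\xi$ and $\bar\eta$ be the centered versions of $\xi$ and $\eta$, and put

$$\mu_i=\sum_{j\in B_i}\Big[\sum_{n\le\tau_i\wedge\tau_j}\bar\xi_{j,n}+\sum_{\tau_j<n\le\tau_i}\bar\eta_{j,n}\Big].\tag{18}$$

Then $S_{B_i}(\tau_i)=F_i(\tau)+\mu_i$ for all $i\in J$. Therefore

$$\tau=\Phi(x+O-\mu).\tag{19}$$

Each $\mu_i$ is a martingale with bounded conditional variances, stopped at an integrable time. So $\mathbb E\mu_i=0$ and $\mathbb E\mu_i^2\le C(1+x_0)$.

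We claim that $\mathbb EO_i\le C$. If $x_i=0$, then $O_i=0$. Otherwise,

$$O_i\le\sum_{n\ge0}\mathbf 1_{\{S_{B_i}(n)<x_i\}}\big(S_{B_i}(n+1)-x_i\big)^+.$$

The increments of $S_{B_i}$ are bounded by the i.i.d. variables $\chi_n=\sum_{j\in\Xi}(|\xi_{j,n}|+|\eta_{j,n}|)$. Apply (14) from the first visit of $S_{B_i}$ to an interval $[x_i-p-1,x_i-p)$, where $p\geq0$ is an integer. It shows that the mean number of visits is at most $e^{1/2}/(1-\rho)$. Hence

$$\mathbb EO_i\le\frac{e^{1/2}}{1-\rho}\sum_{p\ge0}\mathbb E(\chi_1-p)^+\le C\,\mathbb E[\chi_1^2+\chi_1]\le C.$$

By (8) and (19),

$$\|\tau-t\|\le\frac{\|O\|+\|\mu\|}{I_{\min}},\qquad\mathbb E\|\tau-t\|\le C\sqrt{1+x_0}.\tag{20}$$

### B. Proof of (9)

Every integrable $Z$ satisfies $\mathbb EZ^+-(\mathbb EZ)^+=\min\{\mathbb EZ^+,\mathbb E(-Z)^+\}$. Taking expectations in $F(\tau)=x+O-\mu$ therefore gives

$$F_i(\mathbb E\tau)=x_i+\mathbb EO_i-\sum_{j\in B_i}\Delta_je_{ij},\qquad e_{ij}=\min\{\mathbb E(\tau_i-\tau_j)^+,\ \mathbb E(\tau_j-\tau_i)^+\}.$$

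By (8),

$$t_0-C\max_{i\in J,\,j\in B_i}e_{ij}\le\mathbb E\tau_0\le t_0+C.$$

If $B_i=B_j$, then $\tau_i$ and $\tau_j$ are passage times of one process over two fixed levels. Their order is deterministic, so $e_{ij}=0$. Otherwise $|t_i-t_j|\ge\delta$, and $e_{ij}\le\mathbb E(2\|\tau-t\|-\delta)^+$. Now use (20) and $(w-\delta)^+\le\min\{w,w^2/(4\delta)\}$ for $w\ge0$. We obtain

$$e_{ij}\le C+C\min\Big\{\sqrt{1+x_0},\ \frac{1+x_0}\delta\Big\}.$$

For $x_0\le1$ this is at most $C$, and for $x_0>1$ we have $1+x_0\le2x_0$. Together with (17), this proves (9).

### C. Proof of (10)

Let $k_i=\lceil t_i\rceil$, and define $\tilde\mu$ by (18) with $k$ in place of $\tau$. The difference $\mu_i-\tilde\mu_i$ is a sum of the variables $\bar\xi_{j,n}$ and $\bar\eta_{j,n}$ with predictable coefficients in $\{-1,0,1\}$. At most $C\|\tau-k\|$ of the coefficients are nonzero. By orthogonality and (20),

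$$\mathbb E(\mu_i-\tilde\mu_i)^2\le C\,\mathbb E\|\tau-k\|\le C\sqrt{1+x_0}.$$

Thus (19) and Lemma 1 give

$$\mathbb E|\tau_0-\Phi_0(x-\tilde\mu)|\le C(1+x_0)^{1/4}.\tag{21}$$

Cut the time axis at the points $k_i$. Each coordinate of $\tilde\mu$ is then a sum of some of at most $M(M+1)$ independent block sums. Each block sum consists of at most $C(1+x_0)$ i.i.d. centered variables, drawn from one of $2M$ fixed laws with finite variance.

By the central limit theorem and uniform integrability, a sum of $n$ such variables is within Wasserstein distance $o(\sqrt n)$ of the centered normal law with the same variance. The maximum of this distance over $n\le C(1+x_0)$ is $o(\sqrt{x_0})$.

Couple the block sums independently with their normal counterparts. The resulting Gaussian vector has the law of $G$ with $k$ in place of $t$. Replacing $k$ by $t$ moves each Brownian time argument by at most $C$. Hence $\mathcal W(\tilde\mu,G)=o(\sqrt{x_0})$, uniformly in $\varepsilon$. Since $\Phi$ is Lipschitz, (17) and (21) now give both parts of (10). ∎
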